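# Finite rank Gaussian approximation of suprema of bounded empirical processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finitely many suprema of an empirical process built from $n$ i.i.d. observations and centered functions with values in $[-1,1]$. We assume only that $n$ is large and that the expected supremum is small compared with $n$. Up to an error $\varepsilon\sqrt n$ in $L^2$, these suprema are convex functions of a bounded number of nearly Gaussian degenerate $U$-statistics. Their Doob martingales are close to those of the suprema of a finite rank Gaussian process with a drift. The bound on the rank is not explicit, but it depends only on $\varepsilon$ and on the number of suprema. In this regime, marginal asymptotic normality at scale $\sqrt n$ implies joint asymptotic normality of the martingales.

**Keywords:** empirical processes; martingale method; Gaussian approximation; degenerate $U$-statistics.

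**AMS MSC 2020:** 60F17; 60E15; 60G42.

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ with law $P$ on a measurable space $\mathcal X$, and write $P_n$ for their empirical measure. Throughout, $\mathcal F$ is a countable class of measurable functions $f:\mathcal X\to[-1,1]$ with $P(f)=0$. Set
$$\nu_n:=\sqrt n\,P_n\in\ell^\infty(\mathcal F),\qquad Z:=\sup_{f\in\mathcal F}nP_n(f),\qquad E_n:=\mathbb E\sup_{f\in\mathcal F}P_n(f),\qquad \sigma^2:=\sup_{f\in\mathcal F}P(f^2).$$

Marchina [12] showed by an exchangeability argument that the $k$-th increment of the Doob martingale of $Z$ has conditional variance at most $\sigma^2+2E_{n-k+1}$. He deduced comparison inequalities whose corrective term is governed by $\bar E:=n^{-1}(E_1+\dots+E_n)$. This Note asks what the martingale itself looks like when the corrective term is small. Since $E_n\le E_k\le\min(1,nE_n/k)$ for $k\le n$, this amounts to assuming that $E_n$ is small.

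For a fixed Donsker class, the answer is given by the Gaussian process with the covariance of $\nu_n$. When the class varies with $n$, approximations of $Z$ by the supremum of that process require further hypotheses, either on the entropy [2, 3] or on the Gaussian process [9]. For a class of $p$ functions, the bounds in [3] require $\log^5p=o(n)$, whereas $E_n\to0$ as soon as $\log p=o(n)$. We show that the smallness of $E_n$ is enough for an approximation at scale $\sqrt n$, provided that the Gaussian process is changed. It receives a drift, its rank is bounded, and its coordinates run on the clocks $t,t^2,t^3,\dots$ We first fix some notation.

**Definition 1.1.** (i) $\mathbb E_k$ is the conditional expectation given $X_1,\dots,X_k$, and $\mathbb E^i$ is integration in $X_i$ alone. We set $D_i:=I-\mathbb E^i$ and $N:=\sum_iD_i$.

(ii) If $F=\sum_SF_S$ is the Hoeffding decomposition of a function of the sample, then $\pi_dF:=\sum_{|S|=d}F_S$. Thus $N\pi_d=d\pi_d$. We say that $F$ has degree at most $d$ if $\pi_cF=0$ for all $c>d$.

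(iii) A *kernel of order $d$* is a bounded measurable symmetric function $h$ on $\mathcal X^d$ whose integral in each variable vanishes. Its degenerate $U$-statistic is
$$U(h):=\binom nd^{-1/2}\sum_{|S|=d}h(X_S).$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in the spaces $L^2(P^s)$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector. Hence $\|U(h)\|_2=\|h\|$. We shall use the following result of Bourgain.

**Proposition 1.2** ([1]; see also [11]). *For $1<p<\infty$ and $d\ge0$, there is a constant $C(p,d)$, independent of $n$ and $P$, such that $\|\pi_dF\|_p\le C(p,d)\|F\|_p$ for all $F\in L^p(P^n)$.*

**Remark 1.3.** Several ingredients have earlier sources. The decomposition in Lemma 3.3 follows an idea of De and Servedio [5] for Gaussian polynomials; see also [10]. Lemma 3.4 is a version of de Jong's theorem [6] and of its functional form [7]. The main new step is Lemma 3.6, a Cameron–Martin formula for convex functionals of $\nu_n$, which builds on Marchina's exchangeability argument. For Gaussian processes, approximation by a small maximum with drifts is studied in [4], with a size that depends on the expected supremum.

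## 2 Results

### 2.1 Approximation of the suprema and of their martingales

A *penalized supremum* is a map $\Psi(u)=\sup_{f\in\mathcal F}(u(f)-c(f))$ on $\ell^\infty(\mathcal F)$, where $c:\mathcal F\to[0,\infty]$ is not identically infinite. Suprema over subclasses are examples, and $c=0$ gives $\Psi(\nu_n)=Z/\sqrt n$.

A *Gaussian model of size $R$* consists of an integer $r\le R$, integers $d_1,\dots,d_r\in[1,R]$, centered orthonormal functions $e_1,\dots,e_r\in L^2(P)$, and a drift $b\in\ell^\infty(\mathcal F)$. All of these are deterministic. Given independent standard Brownian motions $B_1,\dots,B_r$, we set
$$G(x)(f):=b(f)+\sum_{j=1}^r\frac{x_j}{\sqrt{d_j}}\,\langle e_j,f\rangle\quad(x\in\mathbb R^r),\qquad W_t:=\big(B_j(t^{d_j})\big)_{j\le r}.\tag{2.1}$$
The function $\Psi\circ G$ is convex, and it is $\sigma$-Lipschitz by Bessel's inequality.

**Theorem 2.1.** *For every integer $K\ge1$ and every $\varepsilon>0$, there is $R=R(K,\varepsilon)$ with the following property. Assume that $n\ge R$ and $E_n\le1/R$, and let $\Psi_1,\dots,\Psi_K$ be penalized suprema. Then there exist a Gaussian model of size $R$, degenerate $U$-statistics $q=(q_1,\dots,q_r)$ of orders $d_1,\dots,d_r$, and a coupling of the sample with $W$, such that $\|q-W_1\|_2\le\varepsilon$ and, for every $a\le K$,*
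$$\big\|\Psi_a(\nu_n)-\Psi_a(G(q))\big\|_2\le\varepsilon,\tag{a}$$
$$\Big\|\sup_{0\le t\le1}\big|\mathbb E_{\lfloor nt\rfloor}\Psi_a(\nu_n)-\mathbb E[\Psi_a(G(W_1))\mid W_t]\big|\Big\|_2\le\varepsilon.\tag{b}$$

**Remark 2.2.** For a fixed class that is totally bounded in $L^2(P)$, one can cover the class by small balls and apply a concentration inequality on each ball. The resulting rank depends on the covering numbers. The point of Theorem 2.1 is that $R$ depends on neither $\mathcal F$ nor $P$.

The model does depend on $\Psi_1,\dots,\Psi_K$. Our proof uses compactness and gives no rate, and the theorem does not describe fluctuations of order $o(\sqrt n)$.

**Example 2.3** (Orders larger than one are needed in (a)). Let $X=(J,\xi)$ be uniform on $\{1,\dots,D\}\times\{-1,1\}$, and let $\mathcal F$ consist of the functions $\xi\omega_J$, for $\omega\in\{-1,1\}^D$. Then $E_n\le\sqrt{D/n}$. As $n\to\infty$, $Z/\sqrt n$ converges in law to $Y:=D^{-1/2}\sum_j|\gamma_j|$, where $\gamma$ is a standard Gaussian vector.

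We have $\operatorname{Var}Y=1-2/\pi$. For an orthogonal projection $\Pi$ of rank at most $R$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}\mathbb E[Y\mid\Pi\gamma]\le\mathbb E|\Pi\nabla Y|^2\le R/D.$$
If (a) held with all $d_j=1$, letting $n\to\infty$ would give $1-2/\pi-R/D\le\varepsilon^2$. This is false for $\varepsilon=1/2$ and large $D$.

**Example 2.4** (No fixed threshold for $E_n$ suffices). Fix $\theta\in(0,1)$. Let $X=(\beta,\xi,J)$ have independent components, where $\beta$ is Bernoulli$(\theta)$, $\xi$ is a symmetric sign and $J$ is uniform on $\{1,\dots,n^3\}$. Take the functions $\beta\xi\omega_J$, where $\omega\in\{-1,0,1\}^{n^3}$ has at most $\theta n$ nonzero entries. Then $E_n\le\theta$.

With probability tending to one, the labels $J_i$ are distinct and $Z=\min(\sum_i\beta_i,\lfloor\theta n\rfloor)$. Hence $(Z-\theta n)/\sqrt n$ converges in law to $\sqrt{\theta(1-\theta)}\min(\gamma_1,0)$. By Ehrhard's inequality [8], a convex function of a Gaussian vector has the law of a nondecreasing convex function of $\gamma_1$. This property passes to weak limits, and it fails for the limit just found.

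### 2.2 Asymptotic normality

Consider now a sequence of situations in which $K$ is fixed, while $\mathcal X$, $P$, $\mathcal F$ and the $\Psi_a$ may vary with $n$. Define the centered suprema, their martingales and their brackets by
$$F_a:=\Psi_a(\nu_n)-\mathbb E\Psi_a(\nu_n),\qquad M^a_t:=\mathbb E_{\lfloor nt\rfloor}F_a,\qquad V_a:=\sum_{k=1}^n\mathbb E_{k-1}\big[(\mathbb E_kF_a-\mathbb E_{k-1}F_a)^2\big].$$

**Theorem 2.5.** *Assume that $n\to\infty$, $E_n\to0$ and $\operatorname{Var}F_a\to s_a^2$ for each $a\le K$. The following are equivalent, degenerate Gaussian laws being allowed.*

*(i) Each $F_a$ converges in law to $\mathcal N(0,s_a^2)$.*

*(ii) Each $V_a$ converges in probability to $s_a^2$.*

*(iii) Every subsequential limit of the finite-dimensional distributions of $(M^1,\dots,M^K)$ is Gaussian.*

*In that case, every such limit has a covariance of the form $\sum_{d\ge1}\min(s,t)^dA_d$, with positive semidefinite $K\times K$ matrices $A_d$.*

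**Remark 2.6.** Thus the usual sufficient condition in the martingale central limit theorem is also necessary here. The passage from marginal to joint normality is an analogue for suprema of the theorem of Peccati and Tudor [13].

## 3 Proofs

It suffices to treat finite classes. Indeed, by monotone convergence, a finite subclass approximates each $\Psi_a(\nu_n)$ in $L^2$. Doob's inequality then controls the martingales, and a drift on the subclass can be extended to $\mathcal F$ by a sufficiently negative constant.

We fix a sequence of situations with finite classes, indexed by an integer $m$ which we omit, such that
$$\delta:=\max(E_n,n^{-1/2})\to0.$$
All limits are taken along a fixed nonprincipal ultrafilter. We write $F\simeq F'$ if $\|F-F'\|_2\to0$. A numerical sequence $u$ is *slow* if $\delta^cu\to0$ for all $c>0$. In particular, $n^{-c}u\to0$ for all $c>0$.

A *statistic* is a sequence of symmetric functions of the sample, each of them bounded, with values in $\mathbb R$ or in a Hilbert space. It is *tame* if
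$$\|F\|_p+\sqrt n\,\|D_1F\|_p\quad\text{is slow for every finite }p.$$
Let $F^{(i)}$ denote the value of $F$ after $X_i$ is resampled. Then $\|D_iF\|_p\le\|F-F^{(i)}\|_p\le2\|D_iF\|_p$, so real tame statistics form an algebra. This algebra is stable under each $\pi_d$, by Proposition 1.2 and because $D_1$ commutes with $\pi_d$.

Let $\mathcal A_d$ be the space of real tame statistics with $F=\pi_dF$ and $\lim\|F\|_2<\infty$. Let $\mathcal A$ be the space of finite sums of such statistics. Since $|D_iF_a|\le2/\sqrt n$, the Azuma–Hoeffding inequality shows that $F_a$ is bounded in every $L^p$. Hence $F_a$ is tame, and
$$\sum_dd\,\|\pi_dF_a\|_2^2=n\|D_1F_a\|_2^2\le4.\tag{3.1}$$

For a kernel $h$ of order $d$ and an integer $s\in[0,d]$, let $\|h\|_{(s)}\le\|h\|$ be the norm of $h$ as an operator from $L^2(P^s)$ to $L^2(P^{d-s})$. For other values of $s$, set $\|h\|_{(s)}:=0$. We begin with a product estimate.

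**Lemma 3.1.** *Let $U(h_1),U(h_2),U(h_3)$ be tame, of orders $d_1,d_2,d_3\ge1$, and let $s:=(d_1+d_2-d_3)/2$. Then*
$$\big|\mathbb E[U(h_1)U(h_2)U(h_3)]\big|\le C\|h_1\|_{(s)}\|h_2\|\,\|h_3\|+o(1).\tag{3.2}$$
*Moreover, $\mathcal A$ is an algebra, and for $F,F'\in\mathcal A$,*
$$\|FF'\|_2\le C\|F\|_2\|F'\|_2+o(1).\tag{3.3}$$
*The constants depend only on the degrees.*

*Proof of Lemma 3.1.* Expand the expectation as a sum over triples $(S_1,S_2,S_3)$ of index sets. By inclusion–exclusion, it differs from the sum over the triples with $S_1\cap S_2\cap S_3=\emptyset$ by
$$\sum_{j=1}^{d_1}(-1)^{j-1}\binom nj\,\mathbb E\prod_{l=1}^3D_1\cdots D_jU(h_l).\tag{3.4}$$
Let $Y:=D_1\cdots D_jU(h_l)$. Then $\binom nj\|Y\|_2^2=\binom{d_l}j\|h_l\|^2$, and $\sqrt n\|Y\|_p$ is slow for each $p$. The inequality $|Y|^3\le n^{-1/4}Y^2+n^{p/4}|Y|^p$, with $p=4j+1$, gives $\binom nj\mathbb E|Y|^3\to0$. By Hölder's inequality, (3.4) tends to zero.

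Among the remaining triples, only those in which each index occurs exactly twice contribute. There are $O(n^{(d_1+d_2+d_3)/2})$ of them. Each contributes $\prod_l\binom n{d_l}^{-1/2}$ times
$$\int h_1(x,y)h_2(y,z)h_3(z,x),\qquad y\in\mathcal X^s,\ x\in\mathcal X^{d_1-s},\ z\in\mathcal X^{d_2-s}.$$
This integral is the trace of a product of three operators, so its modulus is at most $\|h_1\|_{(s)}\|h_2\|\|h_3\|$. This proves (3.2).

For (3.3), we may assume that $F$ and $F'$ are of pure positive orders. For each $c\ge1$, apply (3.2) to $F$, $F'$ and the tame statistic $T:=\pi_c(FF')$. We get $\|T\|_2^2\le C\|F\|_2\|F'\|_2\|T\|_2+o(1)$. The term $c=0$ is bounded by the Cauchy–Schwarz inequality. $\square$

**Lemma 3.2.** *If $U(h)$ is tame of order $d$ and $1\le s\le d$, then the $L^2(P^s)$-valued statistic*
$$U_s(h):=\binom n{d-s}^{-1/2}\sum_{|S|=d-s}h(\cdot,X_S)$$
*is tame.*

*Proof of Lemma 3.2.* For a set $I$ of $\lfloor n/2\rfloor$ indices, put
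$$Y_I:=\binom{|I|}s^{1/2}\binom nd^{-1/2}\sum_{S\subset I^c,\ |S|=d-s}h(\cdot,X_S).$$
Given $X_{I^c}$, the Hoeffding component of order $s$ of $U(h)$ in the variables $X_I$ has $L^2$ norm $\|Y_I\|$. Therefore $\|Y_I\|^2\le\mathbb E[U(h)^2\mid X_{I^c}]$. In the same way,
$$\|D_1Y_I\|^2\le\mathbb E[(D_1U(h))^2\mid X_{I^c}],$$
the left side being zero if $1\in I$. The average of $Y_I$ over $I$ is $c_nU_s(h)$, where $c_n$ has a positive limit. Jensen's and Minkowski's inequalities finish the proof. $\square$

We call $U(h)\in\mathcal A_d$, with $d\ge1$, *primitive* if $\|h\|_{(s)}\to0$ for $0<s<d$. Finitely many primitive statistics suffice to describe the suprema.

**Lemma 3.3.** *Let $\eta>0$. There are primitive statistics $q_j=U(h_j)\in\mathcal A_{d_j}$, $j\le r$, with $\mathbb E[q_jq_l]\to\mathbf 1_{j=l}$, and polynomials $p_1,\dots,p_K$, such that*
$$\lim\|F_a-p_a(q)\|_2\le\eta\qquad(a\le K).\tag{3.5}$$
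*The integers $r,d_j$ and the polynomials do not depend on $m$.*

*Proof of Lemma 3.3.* We first check that $\mathcal A_d$ is complete for the seminorm $\lim\|\cdot\|_2$. Let $T_1,T_2,\ldots\in\mathcal A_d$ satisfy $\lim\|T_{i+1}-T_i\|_2<2^{-i}$. At the index $m$, let $j(m)$ be the largest $j\le m$ such that, for all $i\le j$,
$$\|T_{i+1}-T_i\|_2<2^{-i}\quad\text{and}\quad\|T_i\|_i+\sqrt n\|D_1T_i\|_i\le\delta^{-1/i}.$$
Take $j(m)=1$ if there is no such $j$. Then $j(m)\to\infty$, and $T_{j(m)}$ is a tame limit of the sequence.

Next, let $\mathcal D_d\subset\mathcal A_d$ be the closed span of the statistics $\pi_d(TT')$, with $T\in\mathcal A_s$, $T'\in\mathcal A_{d-s}$ and $0<s<d$. We claim that every $U(h)\in\mathcal A_d$ orthogonal to $\mathcal D_d$ is primitive.

Suppose instead that $\lambda:=\|h\|_{(s)}$ has a positive limit for some $0<s<d$. Let $u$ and $v$ be unit singular vectors for $\lambda$. Each of them is $\lambda^{-1}$ times the integral of $h$ against the other, so they are kernels, of orders $s$ and $d-s$. By Lemma 3.2,
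$$U(v)=\lambda^{-1}\langle U_s(h),u\rangle\in\mathcal A_{d-s},\qquad U(u)=\lambda^{-1}\langle U_{d-s}(h),v\rangle\in\mathcal A_s.$$
Only disjoint index sets contribute to $\pi_d(U(u)U(v))$. Counting them gives
$$\lim\mathbb E[U(h)U(u)U(v)]=\binom ds^{1/2}\lim\lambda>0,$$
which contradicts orthogonality.

We now show by induction on $d$ that each element of $\mathcal A_d$ is a limit of statistics of degree at most $d$ which are polynomials in primitive statistics. This is clear for $d=0$. By orthogonal projection, it suffices to treat the generators of $\mathcal D_d$, which can be written
$$\pi_d(TT')=TT'-\sum_{c<d}\pi_c(TT').$$
The induction hypothesis applies to $T$, to $T'$ and to each $\pi_c(TT')$. By (3.3), the approximations of $T$ and $T'$ can be multiplied. This completes the induction.

Finally, (3.1) allows us to truncate the Hoeffding decomposition of each $F_a$, and we obtain (3.5). Primitive statistics of a given order form a vector space, and different orders are orthogonal. We may therefore orthonormalize the finite family obtained, discarding null statistics by (3.3). $\square$

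We keep $\eta$ and this family $q$ until the end. Let $W$ be as in (2.1), with transition operators $T_{s,t}$, and put $q(t):=\mathbb E_{\lfloor nt\rfloor}q$. By (3.3), $q(t)$ is bounded in every $L^p$. Define
$$\Gamma_{jl}:=\frac12\sum_i\big(D_iq_j\,D_iq_l+\mathbb E^i[D_iq_j\,D_iq_l]\big)=\frac12\big((d_j+d_l)q_jq_l-N(q_jq_l)\big).\tag{3.6}$$

**Lemma 3.4.** *We have $\Gamma_{jl}\simeq d_j\mathbf 1_{j=l}$. For every polynomial $\phi$ and all $0\le s<t\le1$,*
$$\mathbb E_{\lfloor ns\rfloor}\phi(q(t))\simeq(T_{s,t}\phi)(q(s)).\tag{3.7}$$
*The finite-dimensional distributions of $q(\cdot)$ converge to those of $W$, with all moments.*

*Proof of Lemma 3.4.* Suppose that $d_j\ge d_l$ and $0<c<d_j+d_l$. Then $0<(d_j+d_l-c)/2<d_j$. Since $q_j$ is primitive, (3.2) applied to $q_j$, $q_l$ and $\pi_c(q_jq_l)$ gives $\pi_c(q_jq_l)\simeq0$. The first assertion follows from the last expression in (3.6).

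For $\alpha\in\mathbb N^r$, put $[\alpha]:=\sum_j\alpha_jd_j$. Let $\mathrm{He}^t_\alpha$ be the product of the monic Hermite polynomials of degrees $\alpha_j$ for the variances $t^{d_j}$. Expand $\phi(q^{(i)})$ around $q$, integrate the resampled variable and sum over $i$. The cubic remainder has $L^2$ norm at most $n^{-1/2}$ times a slow sequence. With (3.3), this gives
$$N\phi(q)\simeq\sum_jd_jq_j\,\partial_j\phi(q)-\sum_{j,l}\Gamma_{jl}\,\partial_{jl}\phi(q)\simeq\sum_jd_j\big(q_j\,\partial_j\phi(q)-\partial_{jj}\phi(q)\big).$$
Thus $(N-[\alpha])\mathrm{He}^1_\alpha(q)\simeq0$. Since $N$ has integer eigenvalues,
$$\mathrm{He}^1_\alpha(q)\simeq\pi_{[\alpha]}\mathrm{He}^1_\alpha(q)=\pi_{[\alpha]}(q^\alpha).$$

For fixed $t>0$, the statistics $t^{-d_j/2}q_j(t)$ are primitive and asymptotically orthonormal for the sample of size $\lfloor nt\rfloor$. Indeed, conditional expectation preserves tameness, and their kernels are $(1+o(1))h_j$. Hence
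$$\mathrm{He}^t_\alpha(q(t))\simeq\pi_{[\alpha]}(q(t)^\alpha).$$
The right side is the part of the expansion of $q(t)^\alpha$ in which the index sets are pairwise disjoint, so it is a martingale in $t$. The process $\mathrm{He}^t_\alpha(W_t)$ is a martingale too. This proves (3.7) for $\phi=\mathrm{He}^t_\alpha$, and then for all polynomials by linearity. Iterating (3.7) gives the convergence of all mixed moments. $\square$

We now introduce the random directions in which $\nu_n$ will be translated. Set
$$g_j:=\sqrt n\binom n{d_j}^{-1/2}\sum_{|S|=d_j-1}h_j(\cdot,X_S).$$
This is a centered element of $L^2(P)$. As a statistic it is tame, by Lemma 3.2, and it satisfies
$$\sqrt n\,D_iq_j=(\mathbb E^ig_j)(X_i),\qquad Ng_j=(d_j-1)g_j.\tag{3.8}$$
For $y\in\mathbb R^r$, let $g:=\sum_jy_jg_j/d_j$ and $g^\circ:=\mathbb E^1g$. Then $\sqrt n\,D_1g=H(\cdot,X_1)$, where
$$H(x,x'):=n\sum_{j:\,d_j\ge2}\frac{y_j}{d_j}\binom n{d_j}^{-1/2}\sum_{|S|=d_j-2,\ 1\notin S}h_j(x,x',X_S).$$
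We view $H$ as a self-adjoint operator on $L^2(P)$. It does not depend on $X_1$.

**Lemma 3.5.** *We have $\langle g_j,g_l\rangle\simeq d_j\mathbf 1_{j=l}$. Moreover, $\mathbb E\|Hg^\circ\|^2\to0$, uniformly for $y$ in bounded sets.*

*Proof of Lemma 3.5.* With $Y_i:=D_iq_j\,D_iq_l$, formulas (3.6) and (3.8) give
$$\Gamma_{jl}=\frac1n\sum_i\langle\mathbb E^ig_j,\mathbb E^ig_l\rangle+\frac12\sum_iD_iY_i.$$
By tameness, the first term is $\simeq\langle g_j,g_l\rangle$. Each Hoeffding component of the second sum receives at most $d_j+d_l$ contributions, so
$$\Big\|\sum_iD_iY_i\Big\|_2^2\le(d_j+d_l)\sum_i\|Y_i\|_2^2\to0.$$
Lemma 3.4 now gives the first assertion.

Consequently, the symmetric statistic $\|g\|^2$ has bounded degree and variance tending to zero. Hence $\sqrt n\,D_1(\|g\|^2)\simeq0$. Expanding $\|g^\circ+D_1g\|^2$, we also have
$$\sqrt n\,D_1(\|g\|^2)=2(Hg^\circ)(X_1)+\sqrt n\,D_1(\|D_1g\|^2).$$
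The last term is $\simeq0$ by tameness. All these expressions are quadratic in $y$, which gives the uniformity. $\square$

For $u\in L^2(P)$, define $\hat u\in\ell^\infty(\mathcal F)$ by $\hat u(f):=\langle u,f\rangle$. Put
$$F_a(y):=\Psi_a\Big(\nu_n+\sum_j\frac{y_j}{d_j}\hat g_j\Big)-\mathbb E\Psi_a(\nu_n).$$
This is a random convex function of $y$, and $F_a(0)=F_a$. The next lemma is the only place where the hypothesis $E_n\to0$ is needed.

**Lemma 3.6.** *Let $\gamma$ be a standard Gaussian vector in $\mathbb R^r$, independent of the sample. For each $a$, the pairs $(F_a(\gamma-q),\gamma)$ and $(F_a,q)$ have the same limit law.*

*Proof of Lemma 3.6.* We drop the index $a$. All estimates are uniform for $t\in[0,1]$ and $y$ in bounded sets. Put
$$A_t:=\nu_n+t\hat g,\qquad Y_t:=F(ty),\qquad Y^\circ_t:=\Psi(\mathbb E^1A_t)-\mathbb E\Psi(\nu_n),\qquad q^\circ:=\mathbb E^1q.$$

*Step 1: removing one observation.* Enumerate $\mathcal F$. Let $f^*$ and $f^\circ$ be the first maximizers of $A_t-c$ and of $\mathbb E^1A_t-c$, respectively. Then
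$$(D_1A_t)(f^\circ)\le Y_t-Y_t^\circ\le(D_1A_t)(f^*).$$
It follows that
$$\sqrt n\,(Y_t-Y_t^\circ)=f^\circ(X_1)+t\,(Hf^\circ)(X_1)+\rho,\qquad0\le\rho\le2+2\sqrt n\,\|D_1g\|.\tag{3.9}$$
Since $f^\circ$ does not depend on $X_1$, we have $\mathbb E[(D_1A_t)(f^\circ)]=0$. Since $f^*$ is a symmetric function of the sample, exchangeability and (3.8) give
$$\mathbb E\rho\le\sqrt n\,\mathbb E[(D_1A_t)(f^*)]=n^{-1/2}\,\mathbb E[(NA_t)(f^*)]\le E_n+O(n^{-1/2})=O(\delta).$$
All moments of $\rho$ and of $g^\circ(X_1)$ are slow. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\rho\,|g^\circ(X_1)|\big]\le(\mathbb E\rho)^{1/2}\big(\mathbb E[\rho\,g^\circ(X_1)^2]\big)^{1/2}\to0.\tag{3.10}$$

*Step 2: integration by parts.* Let $\chi(z,x)$ be smooth and compactly supported on $\mathbb R\times\mathbb R^r$. Use $Nq_j=d_jq_j$, symmetry, (3.8) and $\mathbb E^1[g^\circ(X_1)]=0$ to get
$$\mathbb E[(y\cdot q)\,\chi(Y_t,q)]=\sqrt n\,\mathbb E\big[g^\circ(X_1)\big(\chi(Y_t,q)-\chi(Y_t^\circ,q^\circ)\big)\big].$$
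Expand $\chi$ at $(Y_t^\circ,q^\circ)$. The quadratic remainder contributes at most $n^{-1/2}$ times a slow sequence. Insert (3.8) and (3.9), discard $\rho$ by (3.10), and integrate in $X_1$. The right side becomes
$$\mathbb E\Big[\partial_z\chi\,\big(\langle g^\circ,f^\circ\rangle+t\langle Hg^\circ,f^\circ\rangle\big)+\sum_j\partial_{x_j}\chi\,\langle g^\circ,\mathbb E^1g_j\rangle\Big]+o(1),$$
where the derivatives are evaluated at $(Y_t^\circ,q^\circ)$.

By Lemma 3.5, the term containing $H$ tends to zero, and $\langle g^\circ,\mathbb E^1g_j\rangle\simeq y_j$. Moreover, $t\mapsto Y^\circ_t$ is piecewise affine, with derivative $\langle g^\circ,f^\circ\rangle$ outside a finite set. We have therefore proved that, for almost every $t$,
$$\mathbb E\Big[\partial_z\chi\,\frac{dY_t^\circ}{dt}\Big]=\mathbb E\big[(y\cdot q^\circ)\chi-y\cdot\nabla_x\chi\big]+o(1),\tag{3.11}$$
with all functions evaluated at $(Y_t^\circ,q^\circ)$. The error is uniform over functions $\chi$ with a common compact support and bounded $\mathcal C^2$ norms.

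*Step 3: transport.* Let $w$ be the standard Gaussian density on $\mathbb R^r$, and let $\phi$ be smooth and compactly supported. Define
$$\chi_t(z,x):=\phi(z,x+ty)\,\frac{w(x+ty)\,w(x+(t-1)y)}{w(x)}.$$
The product $w\chi_t$ depends on $(t,x)$ only through $x+ty$. Hence $\partial_t\chi_t=y\cdot\nabla_x\chi_t-(y\cdot x)\chi_t$. By (3.11), the derivative of $t\mapsto\mathbb E\chi_t(Y_t^\circ,q^\circ)$ tends to zero uniformly. Comparing $t=1$ with $t=0$, and using $(Y_t^\circ,q^\circ)\simeq(Y_t,q)$, we find
$$\mathbb E\big[\phi(F(y),q+y)\,w(q+y)\big]=\mathbb E\big[\phi(F,q)\,w(q-y)\big]+o(1).$$
Integrate over $|y|\le L$. For each of the two expectations, the integral over $|y|>L$ is at most $\sup|\phi|\cdot\mathbb P(|\gamma-q|>L)$ in modulus. Letting $L\to\infty$ gives $\lim\mathbb E\phi(F(\gamma-q),\gamma)=\lim\mathbb E\phi(F,q)$. $\square$

The Gaussian model is now obtained by freezing one realization of the sample.

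*Proof of Theorem 2.1.* Suppose that the theorem fails for some $K$ and $\varepsilon$. For each $m$, choose a situation with a finite class in which it fails for $R=m$. We apply the preceding lemmas to this sequence.

The variables $F_a(\gamma-q)$ are bounded in $L^3$. Indeed, $|F_a(\gamma-q)|\le|F_a|+|\gamma-q|\sum_j\|g_j\|$, and each $\|g_j\|$ is bounded in $L^4$ by Lemma 3.5. Hence Lemma 3.6 and (3.5) give
$$\lim\sum_a\mathbb E|F_a(\gamma-q)-p_a(\gamma)|^2\le K\eta^2.$$
By Markov's inequality and Lemma 3.5, for a set of indices $m$ in the ultrafilter, we can choose a realization $\omega$ of the sample such that
$$\sum_a\int\big|F_a(x-q)(\omega)-p_a(x)\big|^2w(x)\,dx\le4K\eta^2,$$
and such that the Gram matrix of the functions $g_j(\omega)/\sqrt{d_j}$ tends to the identity.

Let $e_1,\dots,e_r$ be the Gram–Schmidt orthonormalization of these functions, so that $\|e_j-g_j(\omega)/\sqrt{d_j}\|\to0$. Set
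$$b:=\nu_n(\omega)-\sum_j\frac{q_j(\omega)}{d_j}\,\hat g_j(\omega),\qquad\Lambda_a:=\Psi_a\circ G-\mathbb E\Psi_a(\nu_n).$$
Then $|\Lambda_a(x)-F_a(x-q)(\omega)|\le o(1)|x|$, and so
$$\lim\|\Lambda_a(W_1)-p_a(W_1)\|_2\le2\sqrt K\eta.\tag{3.12}$$

Fix an integer $J$. By Lemma 3.4, we can couple the sample with $W$ so that $q(t)\simeq W_t$ for all $t\in\{0,1/J,\dots,1\}$. Since all moments are bounded, $\phi(q(t))\simeq\phi(W_t)$ at these times for every polynomial $\phi$. As $\Lambda_a$ is $1$-Lipschitz, (3.5) and (3.12) yield
$$\lim\|F_a-\Lambda_a(q)\|_2\le(1+2\sqrt K)\eta.\tag{3.13}$$

At the times of the grid, (3.7) also gives $\mathbb E_{\lfloor nt\rfloor}p_a(q)\simeq T_{t,1}p_a(W_t)$. Applying Doob's inequality to (3.5) and to (3.12), we obtain
$$\lim\Big\|\max_{t\in\{0,1/J,\dots,1\}}\big|M_t^a-T_{t,1}\Lambda_a(W_t)\big|\Big\|_2\le2(1+2\sqrt K)\eta.\tag{3.14}$$

It remains to control the two martingales between the points of the grid. The increments of $M^a$ are bounded by $2/\sqrt n$. By Bessel's inequality, $\sum_jd_j(\partial_j\Lambda_a)^2\le1$ almost everywhere, so the bracket of $T_{t,1}\Lambda_a(W_t)$ grows at rate at most $1$. For both martingales, the oscillation over one interval of the grid therefore has fourth moment $O(J^{-2})$ when $n\ge J$. The largest of these oscillations has $L^2$ norm $O(J^{-1/4})$, with an absolute constant.

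Choose $\eta$ small and $J$ large. Then (3.13) and (3.14) give the conclusion of the theorem for infinitely many $m$, with $r$ and $d_1,\dots,d_r$ independent of $m$. This contradicts the choice of the sequence. $\square$

*Proof of Theorem 2.5.* The implication (ii)$\Rightarrow$(i) is the martingale central limit theorem, since the increments are bounded by $2/\sqrt n$.

(i)$\Rightarrow$(iii). Apply the lemmas along a subsequence on which the finite-dimensional distributions converge. Let $(\zeta,\gamma)$ have the limit law of $(F_a,q)$. The functions $x\mapsto\mathbb EF_a(x-q)$ are convex, uniformly Lipschitz and bounded at $0$, so they have a convex limit $\psi$. By Lemma 3.6 and uniform integrability, $\psi(\gamma)=\mathbb E[\zeta\mid\gamma]$. Thus (3.5) gives
$$s_a^2-\operatorname{Var}\psi(\gamma)=\|\zeta-\psi(\gamma)\|_2^2\le\eta^2.$$

By (i) and Jensen's inequality, $\mathbb Ee^{\lambda\psi(\gamma)}\le e^{\lambda^2s_a^2/2}$ for all $\lambda>0$. Letting $\lambda\to\infty$ shows that every affine minorant of $\psi$ has a gradient of norm at most $s_a$. Since $\psi$ is convex, it is $s_a$-Lipschitz. With $u_a:=\mathbb E\nabla\psi(\gamma)$, the Hermite expansion of $\psi$ then gives
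$$\|\psi(\gamma)-u_a\cdot\gamma\|_2^2\le\mathbb E|\nabla\psi(\gamma)|^2-\operatorname{Var}\psi(\gamma)\le\eta^2.$$
Hence $\lim\|F_a-u_a\cdot q\|_2\le2\eta$, and so $\lim\|M_t^a-u_a\cdot q(t)\|_2\le2\eta$ for all $a$ and $t$. The variables $u_a\cdot q(t)$ are jointly Gaussian in the limit, by Lemma 3.4. Since $\eta$ is arbitrary, (iii) follows.

(iii)$\Rightarrow$(ii). Let $Q_J:=\sum_{l=1}^J(M^a_{l/J}-M^a_{(l-1)/J})^2$. For $n\ge J$, the difference $Q_J-V_a$ is a sum of $J$ orthogonal terms, each of $L^2$ norm $O(1/J)$. Under (iii), the $J$ increments are asymptotically independent, so $\limsup\operatorname{Var}Q_J=O(1/J)$. Letting $J\to\infty$ gives $\operatorname{Var}V_a\to0$. Since $\mathbb EV_a=\operatorname{Var}F_a\to s_a^2$, we obtain (ii).

Finally, for $s\le t$, symmetry gives
$$\mathbb E[M_s^aM_t^{a'}]=\sum_{d=1}^n\binom{\lfloor ns\rfloor}d\binom nd^{-1}\mathbb E[\pi_dF_a\,\pi_dF_{a'}].$$
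By (3.1), we may pass to the limit term by term. The limit covariance has the stated form, with $A_d(a,a')=\lim\mathbb E[\pi_dF_a\,\pi_dF_{a'}]$. $\square$

## References

[1] J. Bourgain. (1980). Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle 1979–1980*, École Polytechnique, Exp. 4A.

[2] V. Chernozhukov, D. Chetverikov and K. Kato. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42**, 1564–1597.

[3] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* **50**, 2562–2586.

[4] A. De, S. Nadimpalli, R. O'Donnell and R. A. Servedio. (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

[5] A. De and R. A. Servedio. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proc. 46th ACM Symposium on Theory of Computing*, 832–841.

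[6] P. de Jong. (1990). A central limit theorem for generalized multilinear forms. *J. Multivariate Anal.* **34**, 275–289.

[7] C. Döbler, M. Kasprzak and G. Peccati. (2022). Functional convergence of sequential $U$-processes with size-dependent kernels. *Ann. Appl. Probab.* **32**, 551–601.

[8] A. Ehrhard. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53**, 281–301.

[9] A. Giessing. (2023). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.

[10] R. Herry, D. Malicet and G. Poly. (2024). Limit distributions for polynomials with independent and identically distributed entries. Preprint.

[11] S. Kwapień. (2010). On Hoeffding decomposition in $L_p$. *Illinois J. Math.* **54**, 1205–1211.

[12] A. Marchina. (2018). Comparison inequalities for suprema of bounded empirical processes. *Electron. Commun. Probab.* **23**.

[13] G. Peccati and C. A. Tudor. (2005). Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, Lecture Notes in Math. **1857**, Springer, 247–262.
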